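# Over arithmetic, restricted r-traders match exponential time traders on short sentences

Claude

*Autonomous unpublished manuscript*

Jakobsen [2] strengthened the logical inductors of Garrabrant et al. [1] by running each polynomial time trader on exponentially many inputs per day. These r-traders, and their restricted version, are offered as an alternative to giving the traders exponential time. In this note I ask whether they really are an alternative. Each run of a restricted r-trader sees only polynomially many prices and trades a single sentence, so one would expect a trader that surveys the whole market to do better. It does not. Over arithmetic, if all traders are limited to sentences of polynomial length and numbers of doubly exponential size, the two kinds exploit exactly the same markets (Theorem 1). The reason is that the runs can force the market to serve as their shared memory.

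The same idea tells us what such markets have to learn when the traders risk at most one dollar per day: exactly the languages in $\mathsf{EXP}^{\mathsf{PPAD}}$ (Theorem 5). This includes an upper bound on the speed of learning, a kind of bound that [2] singles out as difficult. Finally, [2] lets traders see their holdings and their plausible assessments. The holdings turn out to add nothing, but for a suitable deductive process the assessments do (Theorem 7).

The closest earlier results I know are that an efficient test can force a forecaster to solve hard problems (Fortnow and Vohra [3]) and that calibration can force it to find fixed points (Kakade and Foster [4], Hazan and Kakade [5]). As in [4, 5], we let the outcome depend on the forecast, using a version of the liar sentences of [1, Section 4.11]. The new difficulty is to control exponentially many coordinates at once, with no exceptions, although no run can see the total risk and the bets may be settled arbitrarily late.

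## 1 Exponential time traders

Throughout, $\Gamma$ is a consistent, computably enumerable extension of Peano arithmetic and $\overline D$ is a $\Gamma$-complete deductive process. As in [1], markets are computable. Worlds are always propositionally consistent, and a world is *plausible* on day $n$ if it satisfies $D_n$. By compactness, each theorem of $\Gamma$ is true in all plausible worlds from some day on.

An *expression* is an expressible feature in the sense of [1]: a circuit whose inputs are rational numbers and prices $\phi^{*i}$, with gates $+$, $\times$, $\max$ and $1/\max(1,\cdot)$. By repeated squaring, the numbers $2^{\pm2^{p(n)}}$ have expressions of polynomial size for each polynomial $p$. We write
$$\operatorname{cl}(t)=\min(1,\max(0,t)),\qquad \operatorname{Ind}_{a,b}(t)=\operatorname{cl}\Big(\frac{t-a}{b-a}\Big).$$
Expressions are evaluated at the market $\overline{\mathbb P}$ under discussion, unless we say *at all prices*, which means for all values of the prices in $[0,1]$.

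A strategy $T_n$ buys $T_n[\phi]$ stocks in $\phi$, where $T_n[\phi]$ is an expression in the prices up to day $n$. Its profit in a world $W$ is
$$W(T_n)=\sum_\phi T_n[\phi]\,(W(\phi)-\phi^{*n}).$$
The trader's *worth* after day $n$ is $\sum_{i\le n}W(T_i)$. The trader *exploits* the market if these numbers, over all $n$ and all $W$ plausible on day $n$, are bounded below but not above.

**Definition 1.** An *r-trader* outputs a strategy $T_{n,r}$ for each $r\in\{0,1\}^{\le p(n)}$, in time polynomial in $n$, and plays $T_n=\sum_rT_{n,r}$. A *restricted r-trader* outputs $T_n[\phi]$ for each $\phi$ with $|\phi|\le p(n)$, in time polynomial in $n$, and trades no other sentences. The polynomial $p$ depends on the trader.¹ Unless we say otherwise, traders see only the prices.

**Definition 2.** A sequence of circuits as above, with many outputs, is an *exponential family* if for some polynomial $p$ the $n$th circuit can be computed in time $2^{p(n)}$, mentions only sentences of length at most $p(n)$, and has all its gates bounded by $2^{2^{p(n)}}$ in absolute value at all prices. An *exponential time trader* is a trader whose strategies form an exponential family.

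The bounds on lengths and sizes hold automatically for r-traders, so we impose them in order to compare computational power only.

**Theorem 1.** *For $\Gamma$ and $\overline D$ as above and any market $\overline{\mathbb P}$, the following are equivalent.*

*(a) Some restricted r-trader exploits $\overline{\mathbb P}$.*

*(b) Some r-trader that may see its past holdings of stocks and cash exploits $\overline{\mathbb P}$.*

*(c) Some exponential time trader, in the sense of Definition 2, exploits $\overline{\mathbb P}$.*

Clearly (a) implies (b). Given a trader as in (b), replace each holding by the sum of the earlier trades, and arrange all sums as balanced trees. The resulting circuit has exponential size, polynomial depth and constants of polynomial length. Its gates are therefore at most doubly exponential, so (c) holds. The next two sections show that (c) implies (a).

¹ In [2] the bound is $n$, and a polynomial bound on $|r|$ is suggested in a footnote. I use polynomial bounds for both kinds of trader. With the bound $n$, a restricted r-trader could not even trade all the sentences that a trader from [1] can.

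## 2 Padding and budgets

We first remove the restriction. Each run gets its own copy of each sentence, and arbitrage pays for the price differences between the copies.

**Lemma 2.** *For every r-trader $T$ there is a restricted r-trader $S$ such that $W(S_n)\ge W(T_n)-2^{-n}$ for all $n$ and $W$, at all prices.*

*Proof.* Choose a polynomial $p$ such that $r$ and the traded sentences have length at most $p(n)$, and $|T_{n,r}[\phi]|\le B=2^{2^{p(n)}}$ at all prices. Let $M=2^{p(n)+1}$ and $K=2^nM^4B^2$. With $\lambda$ the empty string, define
$$\phi^\lambda=\phi,\qquad \phi^{w0}=(\phi^w\wedge\top),\qquad \phi^{w1}=(\phi^w\vee\bot).$$
For each $\phi$ and $r$, the trader $S$ buys $T_{n,r}[\phi]$ stocks in $\phi^r$. In addition, consider each *edge* $(\phi^w,\phi^{wb})$ with $|\phi|,|wb|\le p(n)$, and let $d$ be the price of $\phi^{wb}$ minus the price of $\phi^w$. The trader buys $Kd$ stocks in $\phi^w$ and sells $Kd$ stocks in $\phi^{wb}$. This earns $Kd^2$ in every world.

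Buying $\phi^r$ instead of $\phi$ costs $T_{n,r}[\phi]$ times the sum of the differences $d$ on the path from $\phi$ to $\phi^r$. So each edge contributes at least
$$Kd^2-MB|d|\ge-\frac{M^2B^2}{4K}$$
to $W(S_n)-W(T_n)$, and there are at most $M^2$ edges.

A sentence $\psi$ equals $\phi^w$ for at most $|\psi|$ pairs $(\phi,w)$, and we find them by stripping off the padding. Hence $S_n[\psi]$ can be written down in polynomial time. □

**Definition 3.** A trader is *cautious* if $W(T_n)\ge-1$ for all $n$ and $W$, at all prices. A market is *resistant* if no cautious restricted r-trader exploits it.

If $T$ is a cautious r-trader that exploits a market, then $S/2$ is cautious and exploits it too. So no cautious r-trader exploits a resistant market.

A trader that makes good bets must still limit how many are unsettled at one time. In [1] it recomputes its past trades, and in [2] it is shown its account. An r-trader can manage without this help, because a product of polynomially many exponential sums is again an exponential sum.

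**Lemma 3.** *Let $\overline{\mathbb P}$ be resistant. Let $T$ be an r-trader that trades only sentences decided by $\Gamma$, and let $\pi_n$ be its profit on day $n$ in the worlds consistent with $\Gamma$. Let $c_n=\sum_rc_{n,r}$, where $r$ has polynomial length and the expression $c_{n,r}$ is computable in polynomial time. Suppose that at all prices*
$$0\le c_n\le1\quad\text{and}\quad W(T_n)\ge-c_n\ \text{ for all }W.$$
*If there is an $\epsilon>0$ with $\pi_n\ge\epsilon c_n$ for all large $n$, then $\pi_n\to0$.*

*Proof.* By setting $T_n$ and $c_n$ to zero on finitely many days, we may assume that $\pi_n\ge\epsilon c_n$ for all $n$.

Let $n_0=0$. Given $n_k$, search for a day on which the plausible worlds agree about all sentences traded up to day $n_k$. Let $n_{k+1}$ be the least number that exceeds $n_k$, this day, and the running time of the search. The terms $n_k<n$ can then be listed in time polynomial in $n$.

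For $n$ in the block $n_k<n\le n_{k+1}$ define the stake
$$s_n=\prod_{n_k<i<n}(1-c_i)=1-\sum_{n_k<i<n}s_ic_i .$$
If we multiply out $s_nT_n$, each term is specified by one $r$ and one summand from each factor $1-\sum_{r'}c_{i,r'}$. This takes polynomially many bits, so $(s_nT_n)$ is an r-trader. It is cautious, because $0\le s_n\le1$ at all prices.

The sum of $s_ic_i$ over a block is at most 1, and only the last two blocks can be unsettled. So for $k\ge1$ and $n_k<n\le n_{k+1}$, this trader's worth in each plausible world is at least
$$\sum_{i\le n_{k-1}}s_i\pi_i-2.$$
This is bounded below, and the trader does not exploit the market, so $\sum s_i\pi_i<\infty$. Then $\sum s_ic_i<\infty$, and the second formula for $s_n$ gives $s_n\to1$. Hence $\pi_n\to0$. □

## 3 Prices as memory

We now allow the circuits in an exponential family to have extra inputs $y_u\in[0,1]$, one for each $u\in\{0,1\}^{k(n)}$, where $k$ is a polynomial. The bound on the gates must hold for all values of these inputs. The next result says that a fixed point of such a circuit can be read from the prices of the same day.

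**Proposition 4.** *Let $\overline{\mathbb P}$ be resistant and let $p$ be a polynomial. Consider an exponential family whose outputs $G_{n,u}(y)\in[0,1]$, for $u\in\{0,1\}^{k(n)}$, depend on $y$ and on the prices up to day $n$. Then there are expressions $Y_{n,u}$ in the prices up to day $n$, with values in $[0,1]$ and computable from $(n,u)$ in polynomial time, such that for all large $n$ and all $u$*
$$|Y_{n,u}-G_{n,u}(Y_n)|\le2^{-2^{p(n)}}.$$

If each coordinate had an independent liar sentence, the trader would have to divide its budget between exponentially many bets, and a single wrong coordinate would earn it almost nothing. We use mutually exclusive sentences instead. The trader can then afford a whole stock for every wrong coordinate.

*Proof.* We drop the index $n$. We first assume that an expression for $G_u$ can be computed from $(n,u)$ in polynomial time, and remove this assumption at the end. Put $N=2^k$, $\eta=1/(64N)$ and $\delta=2^{-2^{p(n)}}/3$.

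*The sentences.* Let $Q$ be a program, to be chosen below, and let $\alpha_j$ be the sentence "$Q$ outputs 1 on input $(n,j)$". For strings of length at most $k+1$ define
$$E_\lambda=\top,\qquad E_{w1}=E_w\wedge\alpha_{|w|+1},\qquad E_{w0}=E_w\wedge\neg\alpha_{|w|+1}.$$
Let $q_w$ be the price of $E_w$ on day $n$, and for $|w|\le k$ let $d_w=q_{w0}+q_{w1}-q_w$.

Consider the r-trader that buys $d_w/\eta^2$ units of $E_w-E_{w0}-E_{w1}$ for each $w$. It earns $\sum_w(d_w/\eta)^2$ in every world. It is cautious, so its total earnings are finite. Therefore, for all large $n$,
$$|d_w|\le\eta\quad\text{for all }w.\tag{1}$$

*The trader.* For $u\in\{0,1\}^k$ define
$$\rho_u=\frac{q_{u1}}{\max(\eta,\,q_{u0}+q_{u1})},\qquad Y_u=\operatorname{cl}(3\rho_u-1),\qquad\tau_u=\frac{1+G_u(Y)}3 .$$
Let $\gamma_u$ be the minimum of $\operatorname{cl}(2-d_w/\eta)$ over the prefixes $w$ of $u$, including $\lambda$ and $u$, and put
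$$t_{u1}=\gamma_u\operatorname{cl}\Big(\frac{\tau_u-\rho_u}\delta\Big),\qquad t_{u0}=\gamma_u\operatorname{cl}\Big(\frac{\rho_u-\tau_u}\delta\Big).$$
All these expressions can be written down in polynomial time. Our r-trader buys $t_w$ stocks in $E_w$ for each $w$ of length $k+1$. Let $c=\sum t_wq_w$ be the cost and let $t^*=\max t_w\le1$.

*The cost.* We claim that $c\le\frac34t^*$ at all prices. Let $U$ be the set of strings of length at most $k$ whose prefixes $w$ all satisfy $d_w<2\eta$. Then $\gamma_u>0$ exactly when $u\in U$, so we may assume that $U$ is not empty. By telescoping, the sum of $q_{wb}$ over all $w\in U$ and bits $b$ with $wb\notin U$ equals $q_\lambda+\sum_{w\in U}d_w$. Prices are non-negative and $|U|<2N$, so
$$\sum_{u:\,\gamma_u>0}(q_{u0}+q_{u1})\le1+4N\eta .$$
For each $u$, at most one bit $b$ has $t_{ub}>0$. For this $b$, either $q_{u0}+q_{u1}\le\eta$, or else $\tau_u\in[\frac13,\frac23]$ gives $q_{ub}\le\frac23(q_{u0}+q_{u1})$. The sentences that we buy thus have total price at most
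$$N\eta+\tfrac23(1+4N\eta)<\tfrac34,$$
which proves the claim.

*The payoff.* The market is computable, so for any $Q$ we can compute, from $n$ and the code of $Q$, the first $w$ with $t_w=t^*$. By the recursion theorem we can choose $Q$ so that on input $(n,j)$ it outputs the $j$th bit of this $w$. Then $\Gamma$ proves this $E_w$ and refutes $E_{w'}$ for every other $w'$ of length $k+1$. The profit is
$$\pi=t^*-c\ge t^*/4\ge c/3 .$$
Lemma 3 now gives $t^*\to0$. For large $n$ we have $t^*<1$, and $\gamma_u=1$ for all $u$ by (1). Hence $|\rho_u-\tau_u|<\delta$, and so $|Y_u-G_u(Y)|\le3\delta$, for all $u$.

*General families.* Call a family *local* if its gates are numbered by strings of polynomial length $m$, each gate after its arguments, and if the operation and arguments of a given gate, and the number of a given output gate, can be found in polynomial time.

Every exponential family can be made local. First arrange that the circuit begins with all possible inputs in a fixed order: the constants $\pm1$, the $y_u$, and the prices up to day $n$ of all sentences within the length bound. Let it build its other constants from $\pm1$ and end with the outputs in a fixed order. Now let a Turing machine describe the circuit by writing bits at fixed tape positions. The bits $A_{zh}$ and $B_{zh}$ say whether $h$ is the first or the second argument of gate $z$, and $O_{zf}$ says whether $z$ has operation $f$. The usual tableau of this machine is a local Boolean circuit of exponential size, which we can write using $\min$, $\max$ and $1-t$. After the tableau and the inputs we put, for each remaining $z$ in turn, gates that compute
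$$\operatorname{val}(z)=\sum_fO_{zf}\;f\Big(\sum_{h<z}A_{zh}\operatorname{val}(h),\ \sum_{h<z}B_{zh}\operatorname{val}(h)\Big),$$
adding one term at a time. The wiring does not depend on the values of the bits, so the new family is local. It has the same outputs, and its gates are bounded by some $R=2^{2^{\operatorname{poly}(n)}}$.

Introduce a new variable $y'_z\in[0,1]$ for each gate $z$ of the local circuit, and think of it as storing the number $R(2y'_z-1)$. Define a map on the variables $(y,y')$ as follows. It sends $y'_z$ to $\operatorname{cl}((a+R)/(2R))$, where $a$ is the result of applying the operation of $z$ to the numbers stored for its arguments. For an input gate, $a$ is the input. It sends $y_u$ to $\operatorname{cl}$ of the number stored for output $u$.

The first part of the proof applies to this map, after adding dummy variables, with any precision $\delta'=2^{-2^{\operatorname{poly}(n)}}$. Let $(Y,Y')$ be the expressions it gives. Each operation is $2R$-Lipschitz in the maximum norm on $[-R,R]^2$. By induction on $z$, the number stored for gate $z$ is within $2R\delta'(2R+1)^z$ of the exact value of that gate on input $Y$. Thus
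$$|Y_u-G_u(Y)|\le\delta'+2R\delta'(2R+1)^{2^m}.$$
The factor multiplying $\delta'$ is only doubly exponential, so we can choose $\delta'$ to make this at most $2^{-2^{p(n)}}$. □

*Proof of Theorem 1.* It remains to show that (c) implies (a). Suppose that an exponential time trader $T$, with polynomial $p$, exploits $\overline{\mathbb P}$, but no restricted r-trader does. Then $\overline{\mathbb P}$ is resistant.

Let $R=2^{2^{p(n)}}$ and apply Proposition 4 to the outputs $(T_n[\phi]+R)/(2R)$, indexed by codes for the sentences $\phi$ of length at most $p(n)$. These outputs do not depend on $y$. With sufficient precision we get expressions $S_n[\phi]=R(2Y_{n,\phi}-1)$, computable in polynomial time, such that for all large $n$ and all these $\phi$
$$|S_n[\phi]-T_n[\phi]|\le2^{-n-p(n)-1}.$$
They define a restricted r-trader with $|W(S_n)-W(T_n)|\le2^{-n}$ for all $W$ and all large $n$. The worths of $S$ and $T$ differ by a bounded amount, so $S$ exploits $\overline{\mathbb P}$, a contradiction. □

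## 4 Cautious traders

Theorem 1 only used the memory to evaluate circuits. Since the memory also holds fixed points, it can be made to solve $\mathsf{PPAD}$ problems of exponential size. We now show that for cautious traders this is the whole story.

**Definition 4.** Let $L$ be a decidable language. Let $\phi_x$ be a sentence, computable from $x$ in polynomial time, that $\Gamma$ proves if $x\in L$ and refutes otherwise. A market *learns* $L$ if
$$\max_{|x|\le n}|\mathbb P_n(\phi_x)-L(x)|\to0 .$$

The class $\mathsf{EXP}^{\mathsf{PPAD}}$ consists of the languages decided in time $2^{\operatorname{poly}(|x|)}$ with an oracle for a $\mathsf{PPAD}$-complete search problem. The queries may be exponentially long, and the machine must be correct whichever solutions the oracle returns.

**Theorem 5.** *For $\Gamma$ and $\overline D$ as in Section 1, and any $L$ and $\phi_x$ as in Definition 4, the following are equivalent.*

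*(a) $L\in\mathsf{EXP}^{\mathsf{PPAD}}$.*

*(b) Every market that is not exploitable by cautious restricted r-traders learns $L$.*

*(c) Every market that is not exploitable by cautious exponential time traders learns $L$.*

For example, take $L=\{0,1\}^*$ and $\phi_r=A(r)$, where $A$ samples theorems. We see that the conclusion of Theorem 2 in [2] already holds for markets that are not exploitable by restricted r-traders. Such markets also learn the sentences about one-way permutations that restricted r-traders were meant to leave out of reach.

We use three known facts.

1. A total NP search problem that Turing reduces to a problem in $\mathsf{PPAD}$ is in $\mathsf{PPAD}$ [6].
2. The following problem, Pure-Circuit, is $\mathsf{PPAD}$-complete [7]. We are given a set $V$ of nodes, each the output of exactly one gate, and must assign them values in $\{0,1,\bot\}$. A NOR gate must output 1 if both inputs are 0, and 0 if some input is 1. A PURIFY gate has one input and two outputs. At least one output must be in $\{0,1\}$, and if the input is in $\{0,1\}$ then both outputs must equal it.
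3. Consider Lipschitz maps of $[0,1]^N$ to itself that can be evaluated to any number of bits in polynomial time. Given the Lipschitz constant and $\delta$ in binary, finding a point that is moved by at most $\delta$ in each coordinate is in $\mathsf{PPAD}$ [8, 9].

*Proof that (a) implies (b).* Let $\overline{\mathbb P}$ be resistant. With the input padded to exponential length, finding valid runs of the oracle machine on all $|x|\le n$ is a total NP search problem. By facts 1 and 2, we can construct in time $2^{\operatorname{poly}(n)}$ a Pure-Circuit instance, together with Boolean circuits that compute each of these $L(x)$ from any solution.

Take a variable $y_v$ for each node $v$. Map the output of a NOR gate with inputs $v,v'$ to $1-\operatorname{Ind}_{0.3,0.7}(\max(y_v,y_{v'}))$. Map the outputs of a PURIFY gate with input $v$ to $\operatorname{Ind}_{0.3,0.5}(y_v)$ and $\operatorname{Ind}_{0.5,0.7}(y_v)$. Suppose that this map moves each coordinate of $y$ by at most $0.1$. Then for every $\theta\in[0.1,0.3]$ we get a solution by rounding $y_v$ to 0 if $y_v\le\theta$, to 1 if $1-y_v\le\theta$, and to $\bot$ otherwise.

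Rounding is discontinuous, so we average over thresholds, in the manner of [10]. Divide $[0.1,0.3]$ into $3|V|$ equal intervals $[\theta,\theta']$. For at least two thirds of them, no $y_v$ or $1-y_v$ lies in the interior. For such an interval, the numbers $1-\operatorname{Ind}_{\theta,\theta'}(y_v)$ and $1-\operatorname{Ind}_{\theta,\theta'}(1-y_v)$ are bits that describe the rounding at $\theta$. For every interval, feed these numbers to the circuit for $L(x)$, written with $\min$, $\max$ and $1-t$. Average the results and apply $\operatorname{Ind}_{1/3,2/3}$. This gives a circuit $\hat L_x(y)$ with values in $[0,1]$, which equals $L(x)$ for every $y$ as above.

Put $e_x=\hat L_x(y)-\phi_x^{*n}$, and identify $x$ with the string $x10^{n-|x|}$ of length $n+1$. For $|w|\le n+1$ let $a_w$ be the maximum of $|e_x|$ over the $x$ that extend $w$, or 0 if there are none. Add variables that are mapped to $(1+e_x)/2$ and to $a_w$, and apply Proposition 4. For large $n$ we then have $e_x=L(x)-\mathbb P_n(\phi_x)$ at $y=Y_n$, and we have expressions $Z_x$ and $A_w$, computable in polynomial time, that are within $\zeta=2^{-n}$ of $e_x$ and $a_w$.

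We use these to direct one dollar to the worst errors. Define
$$\mu_\lambda=1,\qquad\mu_{w1}=\mu_w\operatorname{Ind}_{-\zeta,\zeta}(A_{w1}-A_{w0}),\qquad\mu_{w0}=\mu_w-\mu_{w1}.$$
At all prices, $\mu$ is a probability distribution on $\{0,1\}^{n+1}$. Fix a rational $\epsilon>0$, and let an r-trader buy $\mu_x\sigma_x$ stocks in $\phi_x$, where
$$\sigma_x=\operatorname{Ind}_{2\epsilon,3\epsilon}(Z_x)-\operatorname{Ind}_{2\epsilon,3\epsilon}(-Z_x).$$
At all prices it loses at most $c_n=\sum_x\mu_x|\sigma_x|\le1$. For large $n$, its profit is $\pi_n=\sum_x\mu_x\sigma_xe_x\ge\epsilon c_n$. So $c_n\to0$ by Lemma 3.

On the other hand, for large $n$, $\mu_{wb}>0$ implies $a_{wb}\ge a_w-3\zeta$. Thus $\mu$ is supported on strings $w$ with $a_w\ge a_\lambda-3(n+1)\zeta$. If $n$ is large and $a_\lambda\ge4\epsilon$, this gives $c_n=1$. Hence $a_\lambda=\max_x|e_x|<4\epsilon$ for all large $n$. □

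It is immediate that (b) implies (c). For the last implication we need to build a market that makes mistakes. We use the market maker of [1, Section 5], but admit the traders one at a time. The same construction will be used in Section 5.

A *candidate* is a triple $(T,p,b)$ of a program, a polynomial and a positive integer. Fix an enumeration of the candidates. A candidate is *legal* on day $n$ if $T$ outputs a strategy for that day that obeys the bounds of Definition 2 with this $p$. This is decidable, since the theory of the real field is decidable.

For a candidate that has been legal so far, we can *open an account*. Let $C$ bound the absolute value of its current worth in all worlds. The account gets *limit* $\ell=b+C$, and if it is the $j$th account opened it gets *weight* $2^{-j}/(\ell+2)$. It starts with balance 0 and copies the trades of $T$. So if its balance falls below $-\ell$ in a plausible world, the worth of $T$ in that world is below $-b$. A *closed* account stops trading but keeps its holdings. We always close an account just before a day on which its candidate is illegal.

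Let $F$ be the weighted sum of the strategies of the open accounts on day $n$. A rational pricing for day $n$ is *admissible* if it is zero on the sentences that $F$ does not trade, and makes $W(F)\le2^{-n}$ for all $W$.

**Lemma 6.** *Admissible pricings exist. Suppose that all pricings are admissible and that no account has a balance below $-(\ell+2)$ in a plausible world. Then a trader that is copied forever by some account does not exploit the market.*

*Proof.* Suppose $F$ trades $N$ sentences, with coefficients bounded by $B\ge1$. Apply $q\mapsto\operatorname{cl}(q+F(q))$ coordinatewise to the vector $q$ of their prices. By Brouwer's theorem and continuity, some rational $q$ is moved by at most $\delta=2^{-n}/(NB)$ in each coordinate. At this $q$, if $F[\phi]>\delta$ then $q_\phi\ge1-\delta$, and if $F[\phi]<-\delta$ then $q_\phi\le\delta$. So each sentence contributes at most $B\delta$ to $W(F)$, and $q$ is admissible.

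In a plausible world the weighted balances sum to at most 1, and the $j$th is at least $-2^{-j}$. So each weighted balance is at most 2, and the worth of the copied trader is bounded above. □

*Proof that (c) implies (a).* Suppose $L\notin\mathsf{EXP}^{\mathsf{PPAD}}$. We use delayed diagonalization, as in Ladner's theorem [11]. In this proof, legality on day $n$ also requires $W(T_n)\ge-1$ for all $W$ at all prices, which is again decidable. We close an account after the first day on which its balance is below $-\ell$ in a plausible world. Its balance is then never below $-\ell-1$ in a plausible world.

In stage $k$ we open an account for the $k$th candidate, if it has been legal so far. A *continuation* extends the market by one or more days with admissible pricings, closing accounts by the rules above but opening none. We search for a continuation whose last day $n$ has a *mistake*, that is, $|\mathbb P_n(\phi_x)-L(x)|\ge1/2$ for some $|x|\le n$. When we find one, we adopt it and go to stage $k+1$.

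Suppose that no continuation has a mistake. Fix one that ends with as few open accounts as possible, say on day $n_*$. No extension of it closes an account. So from then on, $F$ is a fixed finite combination of exponential time traders, and we need not consult $\overline D$ to determine it.

On day $n$, the circuit for $F$ has exponentially many gates, all doubly exponentially bounded. It therefore has a Lipschitz constant $2^{2^{\operatorname{poly}(n)}}$ and, by rounding at each gate, can be evaluated to any number of bits in time polynomial in that number and in $2^{\operatorname{poly}(n)}$. The number $\delta$ in Lemma 6 has $2^{\operatorname{poly}(n)}$ bits. By fact 3, one $\mathsf{PPAD}$ query of size $2^{\operatorname{poly}(n)}$ finds an admissible pricing. These bounds do not depend on the earlier prices, so we can also take this pricing to have $2^{\operatorname{poly}(n)}$ bits.

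Given $x$, we can thus start from the fixed history, extend it to day $n=\max(|x|,n_*+1)$, and accept if $\mathbb P_n(\phi_x)>1/2$. There are no mistakes, whatever the oracle returns, so $L\in\mathsf{EXP}^{\mathsf{PPAD}}$. This is a contradiction.

Hence every stage ends, and we get a computable market that does not learn $L$. If a cautious exponential time trader has plausible worth at least $-b$ on all days, then the account of the corresponding candidate is never closed. By Lemma 6, the trader does not exploit the market. □

## 5 Plausible assessments

Holdings can be computed from the prices, but plausible assessments also depend on $\overline D$. A trader that sees them can use tiny purchases to read the deductive process.

**Theorem 7.** *For every $\Gamma$ as in Section 1, there are a $\Gamma$-complete deductive process and a market with the following properties. No exponential time trader exploits the market, but it is exploited by a restricted r-trader that sees the infimum of its plausible worth after each of the two previous days.*

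*Proof.* Let $\beta_k$ be the prime sentence "$Q$ outputs 1 on input $k$". In stage $k$ we define the prices for days $2k-1$ and $2k$, and then a bit $b_k$. The stages use only the code of $Q$ and always terminate. By the recursion theorem, we may assume that $Q$ outputs $b_k$ on input $k$.

Let $\psi_k$ be $\beta_k$ if $b_k=1$ and $\neg\beta_k$ otherwise. Enumerate the theorems of $\Gamma$. Let $H_k$ consist of $\psi_1,\dots,\psi_{k-1}$ and those of the first $k$ theorems that have no $\beta_j$ with $j\ge k$ as a prime component. Then
$$D_{2k-1}=D_{2k}=H_k\cup\{\psi_k\}$$
defines a $\Gamma$-complete deductive process.

At the start of stage $k$, each open account will have balance at least $-\ell$ in all worlds satisfying $H_k$. On the $i$th day of the stage, for $i=1,2$, we follow the Budgeter of [1] and divide its strategy $T_n$ by
$$\max\Big(1,\ \max_{W\models H_k}\frac{-W(T_n)}{\ell+i+\operatorname{bal}(W)}\Big),$$
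where $\operatorname{bal}(W)$ is its balance in $W$ before that day. The denominators are at least 1, and the new balance is at least $-(\ell+i)$ in all these worlds. The scaled strategies are continuous, so the proof of Lemma 6 applies to them, and we choose admissible pricings.

Call an account *suspect* if after one of the two days its balance is below $-\ell$ in some world satisfying $H_k$. An account that is not suspect has not been scaled. There are two cases.

1. No account is suspect. We choose $b_k$ so that $|\mathbb P_{2k}(\beta_k)-b_k|\ge1/2$. We then move on to the next candidate in the enumeration, and open an account for it if it has been legal so far.
2. Some account is suspect. Take the one whose candidate $(T,p,b)$ comes first. Take the first day on which its balance fell below $-\ell$ in a world $W\models H_k$. It had copied $T$ exactly before that day, and the unscaled trade would have lost at least as much in $W$. We set $b_k=W(\beta_k)$. This makes $W$ plausible, so $T$ has a plausible worth below $-b$. We close all suspect accounts, discard this candidate for good, and open new accounts for the other suspect candidates.

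Case 2 reduces the number of open accounts, so case 1 occurs infinitely often. A candidate's account is replaced only when an earlier candidate is discarded, which happens finitely often. An exponential time trader whose plausible worth is at least $-b$ on all days gives a candidate that is never discarded. It therefore has a last account, which copies it forever. By Lemma 6, it does not exploit the market.

Now let a trader buy $2^{-k}$ stocks in $\beta_k$ on day $2k-1$. At the end of each day, $\overline D$ will have decided everything it holds, so its worth is the same in all plausible worlds. On day $2k-1$ this worth changes by $2^{-k}(b_k-\mathbb P_{2k-1}(\beta_k))$. Thus on day $2k$ the trader has an expression for $b_k$. It buys $b_k-\mathbb P_{2k}(\beta_k)$ stocks in $\beta_k$ and earns the square of this number. It loses at most 1 in total on the odd days, never loses on an even day, and earns at least $1/4$ infinitely often. □

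## 6 Open problems

Jakobsen asks whether a market can be exploitable by r-traders but not by restricted r-traders. With polynomial length bounds, Lemma 2 says no for traders that see only prices, and this does not use arithmetic. Over arithmetic, Theorem 1 says no for traders that also see their holdings. I have not settled the case where both kinds of trader see their plausible assessments. Our simulation makes tiny errors, and a trader that reacts to its own assessments could amplify them over time.

Does Theorem 1 need self-reference? Proposition 4 relies on sentences about the market's own prices. It would be interesting to know whether r-traders are weaker than exponential time traders over a natural theory that cannot express these.

Finally, the upper bound in Theorem 5 uses caution to close an account only after it has broken its limit. The proof gives no upper bound for traders whose daily losses are unbounded. By Theorem 1, whatever such traders can force with exponential time, they can also force as restricted r-traders.
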